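# A SHORT PROOF OF THE BANDING BOUND FOR SAMPLE AUTOCOVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Wu and Pourahmadi (2009) bounded the operator norm error of the banded sample autocovariance matrix of a short-range dependent process. Their proof rests on a martingale decomposition and Burkholder's inequality. We obtain the same bound, under the same conditions and with the absolute constant 4, from Jensen's inequality and the exchange of one innovation with its copy. Their companion theorem on the inconsistency of the unbanded matrix is also proved, under weaker conditions and without an invariance principle.

*Key words and phrases:* Autocovariance matrix, banding, coupling, physical dependence measure, stationary process, symmetrization.

## 1. Introduction

Banding was used by Wu and Pourahmadi (2003) and Bickel and Levina (2008) to estimate large covariance matrices from independent replicates. Wu and Pourahmadi (2009), hereafter WP, showed that one realization suffices under stationarity. Let $\{X_t\}$ be a mean-zero stationary process with autocovariances $\gamma_k$, and put

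$$\hat\gamma_k=\frac1n\sum_{i=1}^{n-|k|}X_iX_{i+|k|},\qquad |k|<n.$$

The population, sample and banded matrices, all $n\times n$, are

$$\Sigma_n=(\gamma_{i-j}),\qquad \hat\Sigma_n=(\hat\gamma_{i-j}),\qquad \hat\Sigma_{n,l}=(\hat\gamma_{i-j}\mathbf 1_{|i-j|\le l}).$$

The main result of WP, their Theorem 2, bounds the operator norm of $\hat\Sigma_{n,l}-\Sigma_n$ in $\mathcal L^q$, $1<q\le2$, when the process has $2q$ moments. McMurry and Politis (2010) treated tapered estimates. Xiao and Wu (2012) found a sharper rate in probability by large deviation methods. They assume more than four moments and polynomial decay of dependence, so their result does not cover that of WP.

The difficulty is to bound $\hat\gamma_j-\mathrm E\hat\gamma_j$ in $\mathcal L^q$, uniformly in $j$, when its variance may be infinite. WP quote Theorem 1 of Wu (2007), which depends on Burkholder's inequality. The shortest route we know in the literature is to follow Proposition 1 of El Machkouri, Volný and Wu (2013), written for moments of order at least two, and substitute the martingale inequality of von Bahr and Esseen (1965). Both routes expand the sum in martingale differences, apply a martingale moment inequality, and then compare each martingale difference with a coupled difference.

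We replace these three steps by one line, (2.5) below, and a passage to the limit. A coupled difference changes sign when an innovation and its copy are exchanged. Projecting it to a martingale difference destroys this symmetry. If the symmetry is used first, an inequality for two real numbers is enough.

That inequality is Clarkson's (1936), and its use for symmetric increments is due to von Bahr and Esseen (1965); see also Pinelis (2015). Our Lemma 1 is an $\mathcal L^q$ form of the inequality of Efron and Stein (1981) and Steele (1986). Up to a factor 2 it follows from the von Bahr–Esseen inequality, and we do not claim it as a new result. The simplification lies in letting the coupling in the hypothesis supply the symmetrization. The elementary product and matrix bounds are those of WP, and the summation over innovations is as in El Machkouri, Volný and Wu (2013).

Section 2 proves the inconsistency theorem and then the main bound. The theorems are numbered as in WP and their proofs are independent: the whole proof of the main bound is Lemma 1 and the proof of Theorem 2. Section 3 records the consequences for prediction.

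## 2. Main Results

Write $\|Z\|_\alpha=(\mathrm E|Z|^\alpha)^{1/\alpha}$, let $|x|$ be the Euclidean length of a vector, and let $\rho(A)=\max_{|x|=1}|Ax|$. Let $\varepsilon_i,\varepsilon_i'$, $i\in\mathbb Z$, be iid. The processes considered by WP have the form

$$X_i=g(\xi_i),\qquad \xi_i=(\ldots,\varepsilon_{i-1},\varepsilon_i),\qquad \mathrm EX_i=0,\quad \mathrm EX_i^2<\infty, \tag{2.1}$$

with $g$ measurable. For a function $Z$ of the $\varepsilon_i$, let $Z^{(k)}$ be the result of replacing $\varepsilon_k$ by $\varepsilon_k'$. The physical dependence measure of Wu (2005) is $\delta_\alpha(i)=\|X_i-X_i^{(0)}\|_\alpha$. It vanishes for $i<0$, and stationarity gives $\|X_i-X_i^{(k)}\|_\alpha=\delta_\alpha(i-k)$. The short-range dependence condition is

$$\Delta_\alpha:=\sum_{i=0}^\infty\delta_\alpha(i)<\infty. \tag{2.2}$$

The first theorem shows that $\hat\Sigma_n$ needs regularizing. Put $\mathcal P_kZ=\mathrm E(Z|\xi_k)-\mathrm E(Z|\xi_{k-1})$ and $p_i=\|\mathcal P_0X_i\|_2$.

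**Theorem 1.** *Let $\{X_t\}$ be any mean-zero strictly stationary process with $0<\sum_k\gamma_k^2<\infty$. Then $\rho(\hat\Sigma_n-\Sigma_n)\not\to0$ in probability. In particular, this holds for (2.1) when $\sum_{i\ge0}p_i<\infty$ and $\gamma_0>0$.*

**Proof.** Let $z$ be uniform on the complex unit circle and independent of the process. Define $h=\sum_{k\in\mathbb Z}\gamma_kz^k$, a real element of $\mathcal L^2$, and

$$I_n=\frac1n\Big|\sum_{t=1}^nX_tz^t\Big|^2=\sum_{|k|<n}\hat\gamma_kz^k.$$

The first column of a matrix $A$ has length at most $\rho(A)$. Hence, by Parseval's identity,

$$\mathrm E\big[(I_n-h)^2\,\big|\,\{X_t\}\big]\le2\rho^2(\hat\Sigma_n-\Sigma_n)+2\sum_{k\ge n}\gamma_k^2.$$

Suppose that $\rho(\hat\Sigma_n-\Sigma_n)\to0$, all limits being in probability. Then $I_n\to h$ by the conditional Chebyshev inequality. Regard

$$V_r=\frac1{\sqrt n}\sum_{t=(r-1)n+1}^{rn}X_tz^t,\qquad r=1,2,3,$$

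as vectors in $\mathbb R^2$. For $1\le r\le s\le3$ and $m=s-r+1$, stationarity shows that $(|V_r+\cdots+V_s|^2,z)$ has the law of $(mI_{mn},z)$. Thus $|V_r+\cdots+V_s|^2\to mh$.

The case $m=1$ gives $|V_r|^2\to h$. The case $m=2$ then gives $\langle V_1,V_2\rangle\to0$ and $\langle V_2,V_3\rangle\to0$, and $m=3$ gives $\langle V_1,V_3\rangle\to0$. So the Gram determinant of $V_1,V_2,V_3$ tends to $h^3$. But three vectors in a plane have Gram determinant zero. Hence $h=0$ almost surely, contradicting $\mathrm Eh^2=\sum_k\gamma_k^2>0$.

For the last assertion we argue as in WP. The orthogonal expansion $X_k=\sum_j\mathcal P_jX_k$ gives $|\gamma_k|\le\sum_{i\ge0}p_ip_{i+|k|}$, which is summable in $k$. $\square$

The hypothesis $\|\sum_i\mathcal P_0X_i\|_2>0$ of WP implies $\gamma_0>0$, so their Theorem 1 is included. Their proof uses the invariance principle of Hannan (1979), and in return yields an asymptotic lower bound in distribution. A uniformly random frequency also appears in Peligrad and Wu (2010), who identify the limit law of $I_n$ for regular ergodic processes.

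We turn to the main bound, which needs one lemma.

**Lemma 1.** *Let $\eta_1,\eta_2,\ldots$ be independent, and let $(\eta_k')$ be an independent copy of this sequence. Let $T=G(\eta_1,\eta_2,\ldots)\in\mathcal L^q$, $1\le q\le2$, have mean zero, and obtain $T^{(k)}$ by replacing $\eta_k$ with $\eta_k'$. Then*

$$\mathrm E|T|^q\le\sum_{k=1}^\infty\mathrm E|T-T^{(k)}|^q. \tag{2.3}$$

**Proof.** Since $t\mapsto t^{q/2}$ is concave and subadditive on $[0,\infty)$, all real $x,y$ satisfy

$$\tfrac12\big(|x+y|^q+|x-y|^q\big)\le(x^2+y^2)^{q/2}\le|x|^q+|y|^q. \tag{2.4}$$

Let $M_k=\mathrm E(T|\eta_1,\ldots,\eta_k)$, $M_0=0$, and $D_k=T-T^{(k)}$. By independence, $\mathrm E(T^{(k)}|\eta_1,\ldots,\eta_k)=M_{k-1}$, so

$$M_k=\mathrm E(M_{k-1}+D_k\,|\,\eta_1,\ldots,\eta_k).$$

Exchanging $\eta_k$ and $\eta_k'$ preserves the joint law, fixes $M_{k-1}$, and changes the sign of $D_k$. By Jensen's inequality, this symmetry, and (2.4),

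$$\mathrm E|M_k|^q\le\mathrm E|M_{k-1}+D_k|^q=\mathrm E\,\frac{|M_{k-1}+D_k|^q+|M_{k-1}-D_k|^q}{2}\le\mathrm E|M_{k-1}|^q+\mathrm E|D_k|^q. \tag{2.5}$$

Summing over $k$ gives (2.3), because $M_k\to T$ in $\mathcal L^q$. Indeed, this convergence is trivial for functions of finitely many $\eta_i$, such functions are dense, and conditional expectation is a contraction. $\square$

**Theorem 2.** *Suppose that (2.1) and (2.2) hold with $2<\alpha\le4$, and set $q=\alpha/2$. For $0\le l\le n-1$,*

$$\|\rho(\hat\Sigma_{n,l}-\Sigma_n)\|_q\le(4l+2)\,n^{1/q-1}\|X_1\|_\alpha\Delta_\alpha+\frac2n\sum_{j=1}^lj|\gamma_j|+2\sum_{j=l+1}^{n-1}|\gamma_j|. \tag{2.6}$$

**Proof.** We may assume $\|X_1\|_\alpha<\infty$, the bound being void otherwise. Fix $0\le j\le l$ and let

$$T=n(\hat\gamma_j-\mathrm E\hat\gamma_j)=\sum_{i=1}^{n-j}(X_iX_{i+j}-\gamma_j).$$

Replacing $\varepsilon_k$ by $\varepsilon_k'$ changes $T$ by

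$$T-T^{(k)}=\sum_{i=1}^{n-j}\Big[(X_i-X_i^{(k)})X_{i+j}+X_i^{(k)}(X_{i+j}-X_{i+j}^{(k)})\Big].$$

Since $\|UV\|_q\le\|U\|_\alpha\|V\|_\alpha$, and both $i$ and $i+j$ lie in $\{1,\ldots,n\}$,

$$\|T-T^{(k)}\|_q\le2\|X_1\|_\alpha w_k,\qquad\text{where } w_k=\sum_{i=1}^n\delta_\alpha(i-k).$$

Here $w_k\le\Delta_\alpha$ and $\sum_kw_k=n\Delta_\alpha$, so $\sum_kw_k^q\le n\Delta_\alpha^q$. Lemma 1, applied to the sequence $\varepsilon_n,\varepsilon_{n-1},\ldots$, therefore gives

$$\|\hat\gamma_j-\mathrm E\hat\gamma_j\|_q\le2n^{1/q-1}\|X_1\|_\alpha\Delta_\alpha. \tag{2.7}$$

A Toeplitz matrix is a linear combination of shift matrices, each of norm one. As $\mathrm E\hat\gamma_j=(1-|j|/n)\gamma_j$, the triangle inequality yields

$$\rho(\hat\Sigma_{n,l}-\Sigma_n)\le\sum_{|j|\le l}|\hat\gamma_j-\mathrm E\hat\gamma_j|+\sum_{|j|\le l}\frac{|j|}n|\gamma_j|+\sum_{l<|j|<n}|\gamma_j|.$$

Take $\mathcal L^q$ norms and apply (2.7) to the $2l+1$ terms of the first sum. $\square$

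Since $4l+2\le4(l+1)$, this is Theorem 2 of WP with $c_\alpha=4$. Tracing their proof gives $c_\alpha=72q^{3/2}(q-1)^{-1/2}$ for $\alpha<4$, which diverges as $\alpha\downarrow2$.

The symmetry in (2.5) does real work. For $1<q<2$, the inequality $\mathrm E|M+D|^q\le\mathrm E|M|^q+\mathrm E|D|^q$ can fail for martingale differences $D$, even when $M$ and $D$ are independent and centered (Pinelis (2015)). Although $(M_k)$ is a martingale, the proof never estimates its increments.

The order of the innovations plays no role in Lemma 1. Hence the same proof gives (2.6) for two-sided processes $X_i=g((\varepsilon_{i-s})_{s\in\mathbb Z})$, with $\Delta_\alpha=\sum_{i\in\mathbb Z}\delta_\alpha(i)$.

## 3. Consequences for Inversion and Prediction

The rates in Corollaries 1 and 2 of WP follow directly. Let $\boldsymbol\gamma_n=(\gamma_1,\ldots,\gamma_n)'$ and $\tilde{\boldsymbol\gamma}_n=(\hat\gamma_1,\ldots,\hat\gamma_l,0,\ldots,0)'\in\mathbb R^n$. The finite predictor coefficients and their banded estimates are $\mathbf a_n=\Sigma_n^{-1}\boldsymbol\gamma_n$ and $\hat{\mathbf a}_{n,l}=\hat\Sigma_{n,l}^{-1}\tilde{\boldsymbol\gamma}_n$. Put $r_n=ln^{1/q-1}+\sum_{j\ge l}|\gamma_j|$.

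**Corollary 1.** *In the setting of Theorem 2, let $l\to\infty$ with $l=o(n^{1-1/q})$, and suppose that the spectral density is at least $\mu/(2\pi)>0$. Fix $0<\lambda<\mu$, and let $\Omega_n$ be the event that every eigenvalue of $\hat\Sigma_{n,l}$ is at least $\lambda$. Then $\mathrm P(\Omega_n)\to1$, and both $\rho(\hat\Sigma_{n,l}^{-1}-\Sigma_n^{-1})\mathbf 1_{\Omega_n}$ and $|\hat{\mathbf a}_{n,l}-\mathbf a_n|\mathbf 1_{\Omega_n}$ have $\mathcal L^q$ norm $O(r_n)$.*

**Proof.** From $\mathcal P_0X_i=\mathrm E(X_i-X_i^{(0)}|\xi_0)$ we get $p_i\le\delta_\alpha(i)$, so $\sum_k|\gamma_k|<\infty$ as in the proof of Theorem 1. Thus $r_n\to0$, and $R=\rho(\hat\Sigma_{n,l}-\Sigma_n)$ satisfies $\|R\|_q=O(r_n)$ by (2.6). The eigenvalues of $\Sigma_n$ are at least $\mu$, so $\Omega_n$ contains the event $\{R\le\mu-\lambda\}$, whose probability tends to one. On $\Omega_n$,

$$\rho(\hat\Sigma_{n,l}^{-1}-\Sigma_n^{-1})=\rho\big(\hat\Sigma_{n,l}^{-1}(\Sigma_n-\hat\Sigma_{n,l})\Sigma_n^{-1}\big)\le\frac R{\lambda\mu}.$$

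The first $n-1$ entries of $\tilde{\boldsymbol\gamma}_n-\boldsymbol\gamma_n$ lie in the first column of $\hat\Sigma_{n,l}-\Sigma_n$, and the last is $-\gamma_n$. Hence, on $\Omega_n$,

$$|\hat{\mathbf a}_{n,l}-\mathbf a_n|\le|\hat\Sigma_{n,l}^{-1}(\tilde{\boldsymbol\gamma}_n-\boldsymbol\gamma_n)|+|(\hat\Sigma_{n,l}^{-1}-\Sigma_n^{-1})\boldsymbol\gamma_n|\le\frac{R+r_n}\lambda+\frac R{\lambda\mu}\sum_{k\ge1}|\gamma_k|.\qquad\square$$
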